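# SUFFICIENT SCATTERING IS ALMOST NECESSARY FOR MINIMUM VOLUME IDENTIFIABILITY IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum volume criteria identify bounded component analysis (BCA), admixture models and nonnegative matrix factorization (NMF) when the latent components are "sufficiently scattered". This condition asks their convex hull to contain the ball inscribed in the latent domain. We prove a converse for all three models when the latent dimension $k$ is sufficiently large. If the groundtruth is optimal for the criterion, then its hull contains all but an $\exp(-k^{0.9})$ fraction of an ellipsoid whose volume is at least $e^{-o(k)}$ times that of the ball. The hull is centrally symmetrized for BCA and column-normalized for NMF. No distribution is assumed for the data.

The proof also gives the sharp exponential asymptotics of a classical geometric problem. Every convex body in $\mathbb R^k$, symmetric or not, lies in a simplex whose volume relative to the body is at most $e^{o(k)}$ times the best ratio for the Euclidean ball.

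## 1. INTRODUCTION

Volume minimization is one of the few principles that recover dependent latent components exactly from finitely many samples. Hu and Huang [1] formulated BCA as a minimum volume enclosing parallelotope (MVEP) problem, building on Tatli and Erdogan [2]. Parallel theories exist for NMF [3, 4] and admixture models [5, 6]. All of them assume that the latent points surround a particular ball. This paper asks how much of that assumption is forced by the success of the criterion.

### 1.1. The models

Let $x_i=A^\natural s_i^\natural$ for $i=1,\dots,n$, where $A^\natural$ has full column rank. Collect the latent vectors as the columns of $S^\natural$. Each criterion minimizes $\det A^\top A$, under one of the following sets of constraints.

- **(B)** BCA with $k$ components [1]: $x_i=A(s_i+b)$ and $\|s_i\|_\infty\le1$.
- **(S)** Admixture with $k+1$ components [5, 6]: $x_i=As_i$, with $s_i$ in the probability simplex $\Delta$.
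- **(N)** NMF with $k+1$ components [4]: $x_i=As_i$, with $S\ge0$ and $S\mathbf 1=\mathbf 1$.

In (B), we shift and scale each row of $S^\natural$ to have minimum $-1$ and maximum $1$. In (N), we scale each row to sum to one and discard zero columns.

The *latent points* are the $s_i^\natural$ in (B) and (S), and the $s_i^\natural/\mathbf 1^\top s_i^\natural$ in (N). Let $H$ be their convex hull, which we assume to be $k$-dimensional.

**Definition 1.** The *latent hull* is $K=\frac12(H-H)$ in (B), and $K=H$ in (S) and (N). The groundtruth is *volume-optimal* if it attains the minimum of its criterion.

An identifiable groundtruth is volume-optimal. Every consequence of volume optimality is therefore a necessary condition for identifiability.

### 1.2. Sufficient and necessary conditions

Let $\mathcal C$ be the ball inscribed in $[-1,1]^k$ for (B), and the ball inscribed in $\Delta$ for (S) and (N). The sufficiently scattered condition requires $\mathcal C\subseteq H$, which gives optimality. It adds a boundary condition, which gives uniqueness.

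Much less is known in the other direction. Uniqueness of NMF constrains the zero patterns of the factors [3]. Identifiability in (S) requires at least one latent point outside $\mathcal C$ [6]. In (B), the Dvoretzky–Rogers lemma [7] shows that $K$ contains an ellipsoid of volume at least $e^{-k/2}\operatorname{vol}\mathcal C$, and the refinements [8, 9] gain a bounded factor over that lemma. In (S), the theorem of [10] gives $\operatorname{vol}K\ge c^k\operatorname{vol}\mathcal C$ for some constant $c>0$. These bounds leave a constant gap in radius, and so an exponential gap in volume.

## 2. MINIMUM VOLUME ENCLOSING PARALLELOTOPES AND SIMPLICES

Let $\mathcal B\subset\mathbb R^k$ be the unit ball and $\omega_k$ its volume. Its smallest enclosing parallelotope has volume $2^k$. Its smallest enclosing simplex is regular, with volume

$$\sigma_k=k^{k/2}(k+1)^{(k+1)/2}/k!.$$

Throughout, $c$, $C$ and $k_0$ denote positive absolute constants.

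### 2.1. Enclosing an arbitrary convex body

Our geometric result says that a convex body is essentially no harder to enclose than some ellipsoid that it almost contains.

**Theorem 1.** *Let $k\ge k_0$ and $k^{-1/200}\le\varepsilon\le1$. For every convex body $K\subset\mathbb R^k$ there is an ellipsoid $\mathcal E$ such that*

$$\operatorname{vol}(\mathcal E\setminus K)\le \exp(-c\,\varepsilon^{14}k)\operatorname{vol}\mathcal E \tag{1}$$

*and the following hold.*

1. *$K$ lies in a simplex of volume at most $e^{\varepsilon k}(\sigma_k/\omega_k)\operatorname{vol}\mathcal E$.*
2. *If $K=-K$, then $K$ also lies in a centered parallelotope of volume at most $e^{\varepsilon k}(2^k/\omega_k)\operatorname{vol}\mathcal E$.*

Let $s(K)$ be the least volume of a simplex containing $K$.

**Corollary 1.** *For all sufficiently large $k$, the supremum over convex bodies in $\mathbb R^k$ satisfies*

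$$\frac{\sigma_k}{\omega_k}\le\sup_K\frac{s(K)}{\operatorname{vol}K}\le 2\exp\big(k^{199/200}\big)\frac{\sigma_k}{\omega_k}.$$

*In particular, $\sup_K(s(K)/\operatorname{vol}K)^{1/k}=(1+o(1))\sqrt{ek/(2\pi)}$.*

*Proof.* The ball gives the lower bound. For the upper bound, take $\varepsilon=k^{-1/200}$, so that (1) gives $\operatorname{vol}\mathcal E\le2\operatorname{vol}K$. Stirling's formula gives the last statement. ∎

This problem goes back to Gross [11], who showed that parallelograms are extremal in the plane. For inscribed polytopes, Macbeath [12] proved that the ball is the worst body; see [13, §7.2] for a recent discussion of circumscribed analogues. The closest earlier result is that of Galicer, Merzbacher and Pinasco [10]. They determined the supremum up to a factor $C^k$, which Corollary 1 reduces to $e^{o(k)}$.

### 2.2. Necessity of scattering

**Theorem 2.** *Let $k\ge k_0$ and $k^{-1/200}\le\varepsilon\le1$. In any of the models (B), (S) and (N), suppose that the groundtruth is volume-optimal. Then its latent hull $K$ satisfies (1) for some ellipsoid $\mathcal E$ with*

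$$\operatorname{vol}\mathcal E\ge e^{-\varepsilon k}\operatorname{vol}\mathcal C .$$

*Proof.* In (B), $K$ and $H$ have the same width in every direction. Hence a centered parallelotope containing $K$ has a translate containing $H$. By optimality its volume is at least $2^k$, and part 2 of Theorem 1 gives the claim.

In (S) and (N), a simplex containing $H$ has the form $\{s:\mathbf 1^\top s=1,\ Qs\ge0\}$ with $\mathbf 1^\top Q=\mathbf 1^\top$. Its volume is $\operatorname{vol}\Delta/|\det Q|$.

In (S), the pair $(A^\natural Q^{-1},QS^\natural)$ is feasible, so $|\det Q|\le1$.

In (N), the row sums $q=Q\mathbf 1$ of $QS^\natural$ are positive and add up to $k+1$. The factor $\operatorname{diag}(q)^{-1}QS^\natural$ is feasible, so $|\det Q|\le\prod_jq_j\le1$.

In both cases $s(K)=\operatorname{vol}\Delta=(\sigma_k/\omega_k)\operatorname{vol}\mathcal C$, and part 1 gives the claim. ∎

Thus containing all of $\mathcal C$ is sufficient for optimality, while containing almost all of an ellipsoid of almost the same volume radius is necessary. The choice $\varepsilon=k^{-1/200}$ gives the statement in the abstract.

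These results are asymptotic. We do not compute $k_0$, and we do not prove that the ball attains the supremum in Corollary 1 exactly.

## 3. CONSTRUCTION

This section proves Theorem 1. Each iteration of the Frank–Wolfe method in [1] proposes $k$ facet normals by maximizing $k$ linear functions over the polar of the latent hull. We analyze one regularized step of this kind, with objectives drawn from a random orthonormal frame of a suitable ellipsoid. The argument proves existence; we make no claim about running time.

### 3.1. Preliminaries

Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\theta$ be uniform on the unit sphere, and let $\theta_1,\dots,\theta_k$ be the columns of a Haar orthogonal matrix.

Theorem 1 is affine invariant, so we may assume that $\mathcal B$ is the largest ellipsoid in $K$. Put

$$D=\{w:\langle w,x\rangle\le1\ \text{for all }x\in K\}\subseteq\mathcal B,\qquad N(x)=\max_{w\in D}\langle w,x\rangle .$$

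Then $K=\{N\le1\}$, and $N$ is convex and 1-Lipschitz. We use five published facts.

**(F1) John's theorem [14].** There is a random unit vector $u\in D$ with $\mathbb Eu=0$ and $\mathbb Euu^\top=I/k$.

**(F2) Concentration [15].** Let $f$ be 1-Lipschitz on the sphere, or on $SO(k)$ with the Frobenius distance. Then $\mathbb P(f>\mathbb Ef+t)\le e^{-ckt^2}$ for $t>0$.

**(F3) Brascamp–Lieb inequality for frames [16, §3.2.1].** For $f_i\ge0$,

$$\mathbb E\prod_if_i(\theta_i)\le\prod_i\big(\mathbb Ef_i(\theta)^2\big)^{1/2}.$$

The version for $O(k)$ follows from that for $SO(k)$ by changing the sign of one column.

**(F4) The McMullen–Vitale inequality [17].** For a bounded set $U$ and a standard Gaussian vector $g$,

$$\mathbb E\exp\sup_{h\in U}\big(\langle g,h\rangle-|h|^2/2\big)\le\exp\mathbb E\sup_{h\in U}\langle g,h\rangle .$$

**(F5) Spherical harmonics [18].** Let $z=\sum_jz_j$ be the harmonic expansion of a vector field on the sphere. For $0<\rho<1$, the Poisson operator $\mathcal P_\rho$ preserves positivity and multiplies $z_j$ by $\rho^j$. If $(y,y')$ is a uniform pair of unit vectors with inner product $t$, then

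$$\mathbb E\langle z(y),z(y')\rangle=\sum_j G_j(t)\,\mathbb E|z_j|^2,\qquad G_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^j .$$

Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. In particular, $|G_j(t)|\le t^2+1/(k-1)$ for $j\ge2$.

Fix the parameters

$$\delta=\varepsilon/12,\qquad \beta=\delta^{-6},\qquad \Lambda=2\delta^{-13}.$$

Since $\varepsilon\ge k^{-1/200}$, both $\delta^{-21}k^{7/8}$ and $\delta^{-28}k^{3/4}$ are $o(\delta k)$, uniformly in $\varepsilon$.

### 3.2. From half-spaces to a simplex

For $w_1,\dots,w_j\in D$, define

$$\Pi(w_1,\dots,w_j)=\max_{x\in K}\prod_{i\le j}\big(1-\langle w_i,x\rangle\big).$$

All factors are nonnegative on $K$, and $x=0$ shows that $\Pi\ge1$. The value of $\Pi$ on two joined lists is at most the product of its values on each.

**Lemma 1.** *Let $W$ be invertible with rows $w_1,\dots,w_k\in D$. Then $K$ lies in a simplex of volume at most $\sigma_k\Pi(W)/|\det W|$. If $K=-K$, it lies in a centered parallelotope of volume $2^k/|\det W|$.*

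*Proof.* Put $f_i(x)=1-\langle w_i,x\rangle$, and let $x^*$ attain $\Pi(W)$. First-order optimality for $\sum_i\log f_i$ gives $\sum_if_i(x)/f_i(x^*)\le k$ on $K$.

This inequality and the $k$ inequalities $f_i\ge0$ define a simplex of volume $(k^k/k!)\Pi(W)/|\det W|$, and $k^k/k!\le\sigma_k$. In the symmetric case, use $\{x:\|Wx\|_\infty\le1\}$. ∎

The next lemma supplies missing rows. It combines the second-moment computation in [9] with the shrinking argument for universal portfolios [19].

**Lemma 2.** *Let $0\le r\le k$, and let $w_1,\dots,w_{k-r}\in D$ span a parallelotope of $(k-r)$-volume $V>0$. They extend to a square matrix $W$ with rows in $D$ such that*

$$\frac{|\det W|}{\Pi(W)}\ge\Big(\frac r{4k}\Big)^{2r}\frac{V}{\Pi(w_1,\dots,w_{k-r})}.$$

*Here $0^0$, empty products and empty volumes equal one.*

*Proof.* Assume $r\ge1$, and append independent copies $u_1,\dots,u_r$ of the vector in (F1). Let $Y$ be the determinant of their projections onto the orthogonal complement of the $w_i$. Then $|\det W|=V|Y|$ and $|Y|\le1$. Hence

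$$\mathbb E|Y|\ge\mathbb EY^2=r!\,k^{-r}\ge\big(r/(ek)\big)^r .$$

Let $x^*$ attain $\Pi(u)=\Pi(u_1,\dots,u_r)$, and put $\tau=k/(k+r)$. The set $(1-\tau)x^*+\tau K$ occupies a fraction $\tau^k$ of $K$. On this set,

$$\prod_i(1-\langle u_i,x\rangle)\ge(1-\tau)^r\Pi(u).$$

For each fixed $x$, the product on the left has expectation one. Integrating over $K$ therefore gives

$$\mathbb E\Pi(u)\le\tau^{-k}(1-\tau)^{-r}\le(2ek/r)^r .$$

Some outcome satisfies $|Y|/\Pi(u)\ge\mathbb E|Y|/\mathbb E\Pi(u)$. Since $2e^2<16$, the lemma follows. ∎

### 3.3. The ellipsoid

Define

$$N_\delta(x)=\max_{w\in D}\big(\langle w,x\rangle-\delta|w|^2/2\big).$$

Its gradient $p(x)$ is the maximizer, namely the projection of $x/\delta$ onto $D$. Thus $p$ is $\delta^{-1}$-Lipschitz, and

$$N(x)-\delta/2\le N_\delta(x)\le\langle p(x),x\rangle. \tag{2}$$

Consider the following regularized form of the classical $\ell$-position [20]:

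$$\underset{\|T\|\le\beta,\ v\in\mathbb R^k}{\text{minimize}}\quad \mathbb EN_\delta(T\theta+v)-\frac1k\log|\det T| . \tag{3}$$

The expectation is at least $N(v)-\delta/2$. So the objective tends to infinity as $|v|\to\infty$ or $\det T\to0$, and a minimizer exists. By rotation invariance of $\theta$, we take $T$ symmetric positive definite.

Let $L=\ker(T-\beta I)$ and $m=\dim L$. Let $P$ be the orthogonal projection onto $L^\perp$; it commutes with $T$. Define

$$\xi(\theta)=p(T\theta+v)\in D,\qquad z(\theta)=P\big(T\xi(\theta)-\theta\big).$$

Both $z$ and $PT\xi$ are $\Lambda$-Lipschitz, and $|z|\le\Lambda$.

**Lemma 3.** *We have*

$$\mathbb E\xi=0,\qquad \mathbb Ez=0,\qquad \mathbb Ez\theta^\top=0,\qquad \operatorname{tr}(PT^{-2})\le k .$$

*Moreover, $\mathcal E=(v+T\mathcal B)/(1+\delta)$ satisfies (1).*

*Proof.* Stationarity in $v$ gives $\mathbb E\xi=0$, and hence $\mathbb Ez=0$. Put $M=k\,\mathbb E\xi\theta^\top$. The gradient of (3) in $T$ is $(M-T^{-1})/k$.

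Fix a matrix $Y$. All eigenvalues of $T$ on $L^\perp$ are below $\beta$. So there is $\gamma>0$ such that, for every unit vector $x$,

$$|(T+sPY)x|^2\le\beta^2-\gamma|Px|^2+O(|s|\,|Px|)+O(s^2)\le\beta^2+O(s^2).$$

After scaling by $1-O(s^2)$, the matrix $T+sPY$ is therefore feasible for small $s$ of either sign. It follows that $PM=PT^{-1}$, which gives $\mathbb Ez\theta^\top=0$. Bessel's inequality then yields

$$\operatorname{tr}(PT^{-2})\le\|M\|_F^2\le k\,\mathbb E|\xi|^2\le k .$$

The matrices $(1-s)T$ are feasible for small $s>0$, so $\mathbb E\langle\xi,T\theta\rangle\le1$. By (2) and $\mathbb E\xi=0$,

$$N(v)\le\mathbb EN(T\theta+v)\le1+\delta/2 .$$

The function $\theta\mapsto N(T\theta+v)$ is $\beta$-Lipschitz. By (F2), it exceeds $1+\delta$ with probability at most $\exp(-c\delta^{14}k)$. In every other direction, convexity gives $N\le1+\delta$ on the whole segment from $v$ to $v+T\theta$. This proves (1). ∎

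We take $\xi_i=\xi(\theta_i)$, for $i=1,\dots,k$, as candidate facet normals. By Lemma 1, we need a lower bound on their determinant and an upper bound on $\Pi$.

### 3.4. The determinant

The nonlinear part $z$ need not be small. Nevertheless, it can hardly decrease a regularized determinant.

**Lemma 4.** *For $0<\eta\le1$,*

$$\mathbb E\log\det\Big(\eta I+\sum_i\big(\theta_i+z(\theta_i)\big)\big(\theta_i+z(\theta_i)\big)^\top\Big)\ge-C\Lambda\eta^{-1}k^{7/8}.$$

*Proof.* Let $d=\lceil\sqrt k\rceil$ and $F=\operatorname{span}(\theta_1,\dots,\theta_d)$. Let $\Sigma_F$ be the average of $z(y)z(y)^\top$ over unit vectors $y\in F$. We first show that

$$\mathbb E\|\Sigma_F\|_F^2\le C\Lambda^4/k. \tag{4}$$

The left side equals $\mathbb E\langle z(y),z(y')\rangle^2$, where $y$ and $y'$ are independent uniform unit vectors in $F$. Conditionally on $t=\langle y,y'\rangle$, the pair is a Haar rotation of a fixed pair.

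The quantity $\langle z(y),z(y')\rangle$ is $2\Lambda^2$-Lipschitz in that rotation. By (F2), its conditional variance is at most $C\Lambda^4/k$. By Lemma 3, $z$ has no harmonics of degree zero or one. So (F5) bounds the absolute conditional mean by $\Lambda^2(t^2+1/(k-1))$. Since $\mathbb Et^4=3/(d(d+2))\le3/k$, we obtain (4).

We now interpolate, using a block version of the leave-one-out resolvent method. Let $\Theta$ and $Z$ have columns $\theta_i$ and $z(\theta_i)$. For $0\le s\le1$, put

$$Y=\Theta+sZ,\qquad f(s)=\mathbb E\log\det(\eta I+YY^\top).$$

Then $f(0)\ge0$. Let a subscript $d$ select the first $d$ columns. By exchangeability,

$$f'(s)=\frac{2k}d\,\mathbb E\operatorname{tr}\big[Z_d^\top(\eta I+YY^\top)^{-1}Y_d\big].$$

Put $R=(\eta I+YY^\top-Y_dY_d^\top)^{-1}$ and $J=(I+Y_d^\top RY_d)^{-1}$. Then $0\prec J\preceq I$ and $(\eta I+YY^\top)^{-1}Y_d=RY_dJ$. The trace above is therefore

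$$s\operatorname{tr}(Z_d^\top RZ_dJ)+\operatorname{tr}(Z_d^\top R\Theta_dJ)\ge-\sqrt d\,\|Z_d^\top R\Theta_d\|_F .$$

Here the first term is nonnegative, being the trace of a product of two positive semidefinite matrices.

Condition on $\theta_{d+1},\dots,\theta_k$. This fixes $R$ and $F$, and each of $\theta_1,\dots,\theta_d$ is uniform on the unit sphere of $F$. With $P_F=\Theta_d\Theta_d^\top$, we get from (4) that

$$\mathbb E\|Z_d^\top R\Theta_d\|_F^2=d\,\mathbb E\operatorname{tr}(RP_FR\,\Sigma_F)\le d^{3/2}\eta^{-2}\,\mathbb E\|\Sigma_F\|_F\le C\Lambda^2\eta^{-2}k^{1/4}.$$

Hence $f'(s)\ge-C\Lambda\eta^{-1}k^{7/8}$. Integrating over $[0,1]$ finishes the proof. ∎

### 3.5. The last facet

The quantity $\Pi$ measures the cost of closing $k$ half-spaces with one more facet. For a fixed $x\in K$, each factor $1-\langle\xi_i,x\rangle$ has mean one. The difficulty is to control the product for all $x$ at once, although $K$ may be long and very asymmetric.

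Let $\mathcal Q=(I-P)K\subset L$. For $a\in\mathcal Q$, let $K_a=\{x\in K:(I-P)x=a\}$ be the fiber above $a$. We first show that every fiber has small Gaussian width. The smoothing step comes from the theory of $K$-convexity [20].

**Lemma 5.** *If $x_0\in K_a$ and $g$ is a standard Gaussian vector in $L^\perp$, then*

$$\mathbb E\sup_{x\in K_a}\langle g,T^{-1}(x-x_0)\rangle\le C\Lambda^{3/2}k^{3/4}.$$

*Proof.* For $x\in K_a$, put $h=T^{-1}(x-x_0)\in L^\perp$ and

$$f_h(\theta)=\langle\theta+z(\theta),h\rangle=\big(1-\langle\xi,x_0\rangle\big)-\big(1-\langle\xi,x\rangle\big).$$

Both terms on the right are nonnegative with mean one, so $\|f_h\|_{L^1}\le2$. The linear part of $f_h$ is $\langle\theta,h\rangle$, so $\|f_h\|_{L^2}\ge|h|/\sqrt k$. By (F2), $\|f_h\|_{L^4}\le C\Lambda|h|/\sqrt k$. Hölder's inequality $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$ now gives

$$|h|\le C\Lambda^2\sqrt k .$$

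Apply $\mathcal P_\rho$ to the inequality $f_h\le1-\langle\xi,x_0\rangle$. For all such $h$ at once,

$$\rho\langle\theta,h\rangle\le\mathcal P_\rho\big(1-\langle\xi,x_0\rangle\big)(\theta)+C\Lambda^2\sqrt k\,|\mathcal P_\rho z(\theta)| .$$

The first term on the right has mean one, and $\mathbb E|\mathcal P_\rho z|\le\rho^2\Lambda$. Thus

$$\mathbb E\sup_h\langle\theta,h\rangle\le\rho^{-1}+C\rho\Lambda^3\sqrt k .$$

Choose $\rho=\Lambda^{-3/2}k^{-1/4}$. Replacing $\theta$ by a standard Gaussian vector multiplies the expectation by at most $\sqrt k$. ∎

**Lemma 6.** *For $k\ge k_0$, with probability at least $1-1/k$,*

$$\max_{x\in K}\prod_{i=1}^k\big(\delta+1-\langle\xi_i,x\rangle\big)\le\delta^{-2m}e^{6\delta k}. \tag{5}$$

*Proof.* For $y\in\mathbb R^k$, define

$$\psi(w,y)=\delta+\max\{0,1-\langle w,y\rangle\},$$

$$\Phi(y)=\sum_i\log\psi(\xi_i,y)-k\log\mathbb E_\theta\psi(\xi(\theta),y).$$

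By (F3), $\mathbb Ee^{\Phi(y)/2}\le1$ for every fixed $y$.

*A reference measure.* Let $\phi$ be the density of $\delta^8Tg$ on $L^\perp$. Write $y=a+y'$ with $a\in L$ and $y'\in L^\perp$, and define

$$\mu(dy)=\operatorname{Unif}_{\mathcal Q}(da)\ \sup_{x\in K_a}\phi(y'-Px)\,dy' .$$

On each fiber this is the maximum likelihood envelope used in universal coding [21]. Substitute $y'=Px_0+\delta^8Tg$ for some $x_0\in K_a$. The mass of the fiber becomes the left side of (F4) with $U=\delta^{-8}T^{-1}(K_a-x_0)$. Lemma 5 then gives

$$\mu(\mathbb R^k)\le\exp(C\delta^{-28}k^{3/4}).$$

By Markov's inequality, with probability at least $1-1/k$,

$$\int e^{\Phi/2}\,d\mu\le k\,\mu(\mathbb R^k)\le e^{\delta k/2}. \tag{6}$$

Fix a frame satisfying (6), and fix any $x\in K$.

*Perturbing $x$.* Choose $a'$ uniformly in $\mathcal Q$, and let $q$ be the point of $K_{a'}$ nearest to the origin. With an independent $g$, put

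$$x'=(1-\delta)x+\delta q\in K,\qquad y=x'+\delta^8Tg .$$

The $L$-component of $y$ is uniform on a $\delta$-homothetic copy of $\mathcal Q$ inside $\mathcal Q$. Given that this component is $a$, the point $x'$ is determined and lies in $K_a$, and $Py$ has density $\phi(\cdot-Px')$. Hence the law of $y$ is dominated by $\delta^{-m}\mu$. Jensen's inequality and (6) give

$$\mathbb E_y\Phi(y)\le2m\log(1/\delta)+\delta k. \tag{7}$$

*Comparing $y$ with $x$.* For every $w\in D$,

$$\psi(w,x')\ge(1-\delta)\psi(w,x),\qquad \mathbb E_g|\psi(w,y)-\psi(w,x')|\le\delta^8\beta=\delta^2 .$$

Since $\psi\ge\delta$, these imply

$$\mathbb E_y\log\psi(w,y)\ge\log\psi(w,x)-3\delta .$$

Also $\mathbb E_\theta\psi(\xi,x')=1+\delta$, because $\mathbb E\xi=0$. Therefore

$$\mathbb E_y\log\mathbb E_\theta\psi(\xi,y)\le\log(1+\delta+\delta^2)\le2\delta .$$

Together these give $\mathbb E_y\Phi(y)\ge\sum_i\log\psi(\xi_i,x)-5\delta k$. Combining this with (7) proves (5). ∎

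### 3.6. Proof of Theorem 1

Put $\lambda=\delta^7$ and $\eta=\delta^8$, and let $G'$ be the matrix in Lemma 4. For $k\ge k_0$, that lemma gives $\mathbb E\log\det G'\ge-\delta k/2$.

Since $|z|\le\Lambda$, we always have $\log\det G'\le k\log k$. Hence

$$\mathbb P\big(\det G'\ge e^{-\delta k}\big)\ge\frac{\delta}{2(\log k+\delta)}>\frac1k .$$

By Lemma 6, some frame satisfies both $\det G'\ge e^{-\delta k}$ and (5). Fix such a frame.

*Returning to the candidate normals.* Let $G=\lambda I+\sum_i\xi_i\xi_i^\top$. On $L^\perp$, let $T_0$ be the restriction of $T$, and put

$$\Gamma=\sum_i(PT\xi_i)(PT\xi_i)^\top.$$

The diagonal blocks of $G'$ are $\eta I+\Gamma$ on $L^\perp$ and $(1+\eta)I$ on $L$. Fischer's inequality gives

$$\det(\eta I+\Gamma)\ge(1+\eta)^{-m}\det G'\ge e^{-2\delta k}.$$

By Lemma 3,

$$\frac{\det(\eta I+\Gamma)}{\det(\lambda T_0^2+\Gamma)}\le\det\big(I+\delta T_0^{-2}\big)\le e^{\delta k}.$$

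The $L^\perp$-block of $TGT$ is $\lambda T_0^2+\Gamma$. Since $TGT\succeq\lambda T^2$, its Schur complement on $L$ is at least $\lambda\beta^2I\succeq\delta^{-4}I$. Consequently,

$$(\det T)^2\det G\ge\delta^{-4m}e^{-3\delta k}. \tag{8}$$

*Selecting normals.* For $\mathcal I\subseteq\{1,\dots,k\}$, let $V_{\mathcal I}$ be the volume spanned by $(\xi_i)_{i\in\mathcal I}$. The principal minor expansion of the Gram matrix gives

$$\det G=\sum_{\mathcal I}\lambda^{k-|\mathcal I|}V_{\mathcal I}^2 .$$

Also $\sum_{\mathcal I}\delta^{k-|\mathcal I|}=(1+\delta)^k\le e^{\delta k}$. So some $\mathcal I$, with $r=k-|\mathcal I|$, satisfies

$$\lambda^rV_{\mathcal I}^2\ge\delta^re^{-\delta k}\det G.$$

By (8),

$$V_{\mathcal I}\det T\ge\delta^{-2m-3r}e^{-2\delta k}.$$

Each factor in (5) is at least $\delta$. Dropping $r$ of them gives

$$\Pi\big((\xi_i)_{i\in\mathcal I}\big)\le\delta^{-2m-r}e^{6\delta k}.$$

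*Completing the matrix.* Lemma 2 now provides a matrix $W$ with rows in $D$ such that

$$\frac{|\det W|\det T}{\Pi(W)}\ge e^{-8\delta k}\Big(\frac r{4\delta k}\Big)^{2r}\ge e^{-11\delta k}.$$

The last step uses $(r/a)^r\ge e^{-a/e}$ for $r\ge0$ and $a>0$.

The ellipsoid of Lemma 3 satisfies (1) and has $\det T\le e^{\delta k}\operatorname{vol}\mathcal E/\omega_k$. Thus

$$\frac1{|\det W|}\le\frac{\Pi(W)}{|\det W|}\le e^{12\delta k}\,\frac{\operatorname{vol}\mathcal E}{\omega_k}.$$

Since $12\delta=\varepsilon$, Lemma 1 gives both parts of the theorem. ∎

## 4. SHARPNESS AND SAMPLE SIZE

### 4.1. The form of the necessary condition

The volume radius in Theorem 2 is asymptotically sharp, because sufficiently scattered hulls can approximate $\mathcal C$ arbitrarily well. Three examples in model (B) explain the other features of the statement. In the first two, any $k$ vertices of the polar body have determinant at most one in absolute value, so the box is optimal.

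*An exceptional set is needed.* For even $k$, let $K$ be the product of $k/2$ hexagons $\{|x|,|y|,|x+y|\le1\}$. The largest ellipsoid entirely inside $K$ has volume $(\sqrt3/2)^{k/2}\operatorname{vol}\mathcal C$, which is exponentially smaller than $\operatorname{vol}\mathcal C$.

*The ellipsoid cannot always be a slightly shrunken $\mathcal C$.* Let $K=[-1,1]^k\cap\{|\mathbf 1^\top x|\le1\}$. The fraction of $(1-o(1))\mathcal C$ outside $K$ tends to the probability that a standard normal variable exceeds one in absolute value.

*Symmetrization is needed.* Take a normalized Hadamard matrix of order $k+1$ and delete its constant row. The columns span a simplex $H$, and Hadamard's inequality shows that the box is an MVEP of $H$. Yet

$$(\operatorname{vol}H/\operatorname{vol}\mathcal C)^{1/k}\to\sqrt{e/(2\pi)}<1.$$

### 4.2. Highly mixed data

Removing the constant gap in radius has a direct consequence for the sample size.

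**Corollary 2.** *Fix $R>1$. In (B), (S) or (N), suppose that all latent points lie in the ball concentric with $\mathcal C$ and $R$ times as large. If the groundtruth is volume-optimal, then as $k\to\infty$,*

$$n\ge(1-R^{-2})^{-(1/2-o(1))k}.$$

*Proof.* Normalize $\mathcal C$ to be the unit ball, and let $s_i$ denote the latent points. The bodies $H$ and $K$ have the same mean width. Theorem 2 with $\varepsilon=k^{-1/200}$ and Urysohn's inequality [20] give

$$\mathbb E\max_i\langle\theta,s_i\rangle\ge(\operatorname{vol}K/\omega_k)^{1/k}\ge1-2\varepsilon .$$

A spherical cap $\{\langle\theta,e\rangle\ge t\}$ has measure at most $(1-t^2)^{(k-1)/2}$. Hence the left side is at most $Rt+Rn(1-t^2)^{(k-1)/2}$. Taking $t=(1-3\varepsilon)/R$ yields

$$n\ge(\varepsilon/R)(1-t^2)^{-(k-1)/2},$$

which proves the claim. ∎

The sufficiently scattered condition imposes this same exponent directly, since it forces the caps $\{\langle\theta,s_i\rangle\ge1\}$ to cover the sphere. Corollary 2 shows that no other identifiability condition for these three criteria can avoid that cost.

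## 5. REFERENCES

[1] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," in *Proc. ICASSP*, 2023.

[2] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[3] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[4] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 25, 2018.

[5] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, 2015.

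[7] A. Dvoretzky and C. A. Rogers, "Absolute and unconditional convergence in normed linear spaces," *Proc. Natl. Acad. Sci. USA*, vol. 36, 1950.

[8] A. Pełczyński and S. J. Szarek, "On parallelepipeds of minimal volume containing a convex symmetric body in $\mathbb R^n$," *Math. Proc. Cambridge Philos. Soc.*, vol. 109, 1991.

[9] F. Fodor, M. Naszódi, and T. Zarnócz, "On the volume bound in the Dvoretzky–Rogers lemma," arXiv:1804.03444.

[10] D. Galicer, M. Merzbacher, and D. Pinasco, "The minimal volume of simplices containing a convex body," *J. Geom. Anal.*, vol. 29, 2019.

[11] W. Gross, "Über affine Geometrie XIII: Eine Minimumeigenschaft der Ellipse und des Ellipsoids," *Leipziger Berichte*, vol. 70, 1918.

[12] A. M. Macbeath, "An extremal property of the hypersphere," *Proc. Cambridge Philos. Soc.*, vol. 47, 1951.

[13] Y. Gorodzha, S. Hoehner, and G. Kur, "Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions," arXiv:2610.34651.

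[14] K. Ball, "Ellipsoids of maximal volume in convex bodies," *Geom. Dedicata*, vol. 41, 1992.

[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[16] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011; arXiv:0907.2858.

[17] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, 1996.

[18] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[19] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, 1999.

[20] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[21] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.
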